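\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skp}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbf V}
\newcommand{\W}{\mathbf W}
\newcommand{\Ch}{\mathbf C}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\sv}{\mathsf s}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\depth}{depth}

\begin{document}

\title[Inverse BEM matrices on anisotropic triangulations]
{$\mathcal H$-matrix approximation of inverse simple-layer matrices
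on anisotropic triangulations: the role of the largest angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65F05; Secondary 65N38, 65F55, 65N50}

\begin{abstract}
Let $\V$ be the Galerkin matrix of the Laplace simple-layer operator for piecewise
constants on a conforming triangulation of the boundary of a Lipschitz polyhedron in $\R^3$.
If the angles are bounded away from $\pi$, every admissible block of $\V^{-1}$ has an
approximation with error $Ce^{-k}\norm{\V^{-1}}_2$ and rank at most $Ck^2+n_k$. Here $n_k$
counts the nearby elements longer than $cd/k$, and $d$ is the distance between the two
clusters. The constants do not depend on the number, grading, or aspect ratios of the
elements. On all shape regular meshes this gives the rate $\exp(-b\sqrt r)$ in the block
rank $r$. Corresponding results hold for the Cholesky factor. The angle condition cannot be
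dropped. For every $\varepsilon>0$ we construct conforming triangulations of the surface of
a cube, with $N$ elements and mesh width a negative power of $N$, on which an admissible
block with $d\simeq1$ has $N^{1-\varepsilon}$ singular values comparable to
$\norm{\V^{-1}}_2$.
\end{abstract}

\maketitle

\section{Introduction}

The dense matrices of the boundary element method (BEM) can be compressed because their
kernels are analytic off the diagonal. In the format of $\mathcal H$-matrices,
\cite{Hac99,Hac15}, the blocks belonging to well separated clusters are replaced by matrices
of low rank. The ranks needed for the simple-layer matrix $\V$ are determined by the kernel,
and the shape of the elements plays no role. The same format is used for approximate
inverses and triangular factors, \cite{Beb05}. The matrix $\V^{-1}$, however, is not the
Galerkin matrix of a known kernel, and its compressibility may well depend on the mesh.

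For finite element matrices, the existence of $\mathcal H$-matrix approximants to the
inverse was proved in \cite{BH03,Boe10} and, by a fully discrete argument, in \cite{FMP15}.
Faustmann, Melenk, and Praetorius \cite{FMP16} treated the simple-layer matrix on
quasiuniform meshes. In three dimensions their error bound is a power of the matrix size $N$
times $\exp(-br^{1/4})$, where $r$ is the block rank, while their experiments show the rate
$\exp(-br^{1/2})$. The hypersingular operator and the fractional Laplacian were analyzed in
\cite{FMP17,KM}. For finite elements, quasiuniformity was relaxed to shape regularity in
\cite{AFM20,AFM22}, and the exponent for volume problems in $\R^3$ was improved from $1/4$ to
$1/3$ in \cite{Ma}.

Shape regularity is a real restriction in the BEM. The densities are singular along the edges
of a polyhedron, and optimal convergence calls for long and thin elements there, \cite{vPS90}.
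Inverse estimates and the compression of $\V$ on such meshes were studied in
\cite{GHS05,GGHS08}. The argument of \cite{FMP16} for $\V^{-1}$ does not carry over. It
balances an approximation estimate, which involves the length of an element, against an
inverse estimate, which involves its width.

In this paper we show that small and large angles have entirely different effects. Under the
maximum angle condition of \cite{BA76}, an admissible block of $\V^{-1}$ has rank
$\mathcal O(k^2)$ up to an error $\mathcal O(e^{-k})\norm{\V^{-1}}_2$, provided the distance
between the clusters exceeds a fixed multiple of $k$ lengths of the nearby elements. Each
element violating this proviso adds at most one to the rank. The aspect ratios and the size
ratios of neighboring elements are unrestricted. As a special case, we obtain the rate
observed in \cite{FMP16} on every shape regular mesh, without a power of $N$ in the relative
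error. If the angles may approach $\pi$, the statement is false. On a slightly sheared version
of the mesh of Babu\v ska and Aziz, a block of $\V^{-1}$ whose clusters are arbitrarily many
element lengths apart needs rank $N^{1-\varepsilon}$ even for a fixed relative accuracy.

The positive result follows the strategy of \cite{FMP16}: we study the potential of the
discrete solution and iterate a Caccioppoli inequality. The new ingredient is a discrete
commutator estimate, in the spirit of \cite{NS74,Ber99}, which holds in $H^{-1/2}(\Gamma)$
uniformly in the aspect ratio and uses no inverse estimate. To obtain the exponent $1/2$, we
approximate only on thin shells, cf.\ \cite{Ma}, and compare Gram determinants. The latter
device is borrowed from the theory of harmonic functions of polynomial growth,
\cite{CM97,Kle10}.

Section~\ref{sec:main} contains the statements. The commutator estimate and the local
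approximation result are derived in Section~\ref{sec:local}. They are applied to $\V^{-1}$ in
Section~\ref{sec:inverse} and to the Cholesky factor in Section~\ref{sec:cholesky}.
The counterexample is constructed in Section~\ref{sec:example}.

\section{Main results}\label{sec:main}

Let $\Gamma$ be the boundary of a bounded Lipschitz polyhedron $\Omega\subset\R^3$. We write
\[
\widetilde V\phi(x)=\int_\Gamma\frac{\phi(y)}{4\pi|x-y|}\,ds_y,\qquad x\in\R^3,
\]
for the simple-layer potential, $V\phi$ for its trace on $\Gamma$, and $\skp{\cdot,\cdot}$ for
the $L^2(\Gamma)$ pairing. We use the following classical facts, \cite{McL00}:
\begin{gather}
\norm{\phi}_V^2:=\skp{V\phi,\phi}=\norm{\nabla\widetilde V\phi}_{L^2(\R^3)}^2
\simeq\norm{\phi}_{H^{-1/2}(\Gamma)}^2,\label{eq:energy}\\
\int_{\R^3}\nabla\widetilde V\phi\cdot\nabla v\,dx=\skp{\phi,v}
\quad\text{for compactly supported }v\in H^1(\R^3).\label{eq:weak}
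\end{gather}
Unless stated otherwise, the constants in $\lesssim$ and $\simeq$ depend only on $\Omega$ and
on the admissibility parameter $\eta$ below.

Let $\T=\{T_1,\dots,T_N\}$ be a triangulation of $\Gamma$ into flat triangles that is
conforming, i.e., has no hanging nodes. The diameter of $T\in\T$ is $h_T$, and its largest
angle is $\theta_T\in[\pi/3,\pi)$. We put
\[
\alpha:=\min_{T\in\T}\sin\theta_T\in(0,1].
\]
A family of meshes satisfies the \emph{maximum angle condition} if $\alpha$ is bounded away
from zero. For instance, $\alpha=1$ for every mesh of right triangles.

We identify a function in the space $S^{0,0}(\T)$ of piecewise constants with the vector of
its values, indexed by $\I=\{1,\dots,N\}$. The Galerkin matrix is
$\V_{ij}=\skp{V1_{T_j},1_{T_i}}$. The singular values of a matrix are
$\sv_1\ge\sv_2\ge\dots$, continued by zeros, so that $\sv_{r+1}$ is the error of the best
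rank-$r$ approximation in the spectral norm.

\begin{definition}[admissibility and close elements]\label{def:adm}
A \emph{cluster} is a nonempty set $\tau\subset\I$, and a \emph{bounding box} $B_\tau$ is a
closed cube containing all $T_i$, $i\in\tau$. A pair $(\tau,\sigma)$ with given bounding boxes
is \emph{$\eta$-admissible} if
\[
\min\{\diam B_\tau,\diam B_\sigma\}\le\eta\,d,\qquad d:=\dist(B_\tau,B_\sigma).
\]
We then denote by $B$ the smaller of the two boxes, and we call an element $T$ \emph{close} if
$\dist(T,B)\le d/2$.
\end{definition}

\subsection{Approximation of $\V^{-1}$}

We begin with a single block.

\begin{theorem}\label{th:block}
There are $c_0\in(0,1)$ and $C>0$, depending only on $\Omega$ and $\eta$, such that the
following holds for every conforming triangulation, every $\eta$-admissible pair
$(\tau,\sigma)$, and every $k\in\mathbb N$. Let
\begin{equation}\label{eq:nk}
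n_k:=\#\{T\in\T:\ T\text{ is close and }h_T>c_0\sqrt\alpha\,d/k\}.
\end{equation}
Then
\[
\sv_{r+1}\big(\V^{-1}|_{\tau\times\sigma}\big)\le C\alpha^{-1/2}e^{-k}\norm{\V^{-1}}_2
\qquad\text{for all }r\ge C\alpha^{-3/2}k^2+n_k.
\]
\end{theorem}

For the whole matrix we use the usual notions, \cite{Hac15}. Let $\mathbb T_\I$ be a cluster
tree, and let $P$ be a partition of $\I\times\I$ into products of two clusters of the same
level. The far field $P_{\rm far}$ consists of the $\eta$-admissible blocks of $P$. The sparsity
constant $C_{\rm sp}$ is the largest number of far field blocks with a common row cluster or a
common column cluster. A matrix has \emph{blockwise rank $r$} if its far field blocks have rank
at most $r$.

\begin{theorem}\label{th:global}
Let $\alpha\ge\alpha_0>0$. Fix $\gamma\ge1$, and call $T$ thin if $h_T^2>\gamma|T|$. Let
$D\in(0,\infty]$ be such that, for each block of $P_{\rm far}$, all close thin elements satisfy
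$h_T\le d/D$. Then, for every $r\in\mathbb N$, there is a matrix $\W_{\mathcal H}$ of blockwise
rank $r$ with
\begin{equation}\label{eq:global}
\frac{\norm{\V^{-1}-\W_{\mathcal H}}_2}{\norm{\V^{-1}}_2}
\le C\,C_{\rm sp}\,(\depth(\mathbb T_\I)+1)\,e^{-b\min\{\sqrt r,\,D\}}.
\end{equation}
The constants $b,C>0$ depend only on $\Omega$, $\eta$, $\alpha_0$, and $\gamma$.
\end{theorem}

\begin{remark}
If there are no thin elements, we may take $\alpha_0=2/\gamma$ and $D=\infty$. Thus
\eqref{eq:global} gives the rate $e^{-b\sqrt r}$ on all shape regular meshes, however strongly
they are graded. Theorem~\ref{th:block} is also useful when $D$ is small. Suppose that
$\alpha\ge\alpha_0$ and that the thin elements form $J$ layers along the edges of $\Omega$, each
layer being a chain of bisected rectangles whose long sides are parallel to the edge. Each
layer contributes $\mathcal O(k)$ elements to $n_k$, and the remaining elements contribute
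$\mathcal O(k^2)$ by \eqref{eq:count} below. Hence rank $\mathcal O(k^2+Jk)$ suffices for every
admissible block, whatever the widths of the layers.
\end{remark}

\begin{remark}
Our results concern the far field. On strongly anisotropic meshes the near field that comes
with Definition~\ref{def:adm} can be large, for $\V$ as well as for $\V^{-1}$, and we do not
claim log-linear storage on all of them. Some term like $n_k$ is to be expected, since long
elements can connect the two boxes directly. We do not prove that this term or the powers of
$\alpha$ are optimal.
\end{remark}

\subsection{Approximation of the Cholesky factor}

Here the unknowns are numbered so that all clusters of $\mathbb T_\I$ are intervals of $\I$.

\begin{theorem}\label{th:chol}
Let $\V=\Ch\Ch^T$ be the Cholesky decomposition. For $(\tau,\sigma)\in P_{\rm far}$ and
$k\in\mathbb N$ we have, with $n_k$ from \eqref{eq:nk} and $C=C(\Omega,\eta)$,
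\[
\sv_{r+1}\big(\Ch|_{\tau\times\sigma}\big)\le C\alpha^{-1/2}e^{-k}\norm{\Ch}_2
\qquad\text{for all }r\ge C\alpha^{-3/2}k^2+2n_k.
\]
Under the assumptions of Theorem~\ref{th:global}, there is a lower triangular matrix
$\Ch_{\mathcal H}$ of blockwise rank $r$ such that
$\norm{\Ch-\Ch_{\mathcal H}}_2/\norm{\Ch}_2$ obeys a bound of the form \eqref{eq:global}.
\end{theorem}

\subsection{Failure without the maximum angle condition}

\begin{theorem}\label{th:example}
Let $\Omega=(0,1)^3$ and $\eta>0$. There are $c,h_0>0$, depending only on $\eta$, with the
following property. For every integer $p\ge9$ and every $h\le h_0$ with $1/h\in\mathbb N$,
there are a conforming triangulation of $\Gamma$ with
\[
N\simeq h^{-p-1},\qquad \alpha\simeq h^{p-1},\qquad h_T\simeq h\quad\text{for all }T\in\T,
\]
and an $\eta$-admissible pair $(\tau,\sigma)$ with boxes of equal size and $d\ge c$, such that
\[
\sv_r\big(\V^{-1}|_{\tau\times\sigma}\big)\ge c\,\norm{\V^{-1}}_2
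\qquad\text{for }1\le r\le c\,N^{1-9/(p+1)}.
\]
\end{theorem}

\begin{remark}
Suppose that $\tau\times\sigma$ is covered by a bounded number of far field blocks, as it is for
the usual geometric clustering. Then a relative error below $c$ requires blockwise rank
$r\gtrsim N^{1-9/(p+1)}$. The anisotropic elements in the example have length $\simeq h$ and
width $\simeq h^p$. For right triangles of the same length and width, Theorem~\ref{th:block}
gives $\sv_{r+1}\lesssim e^{-b\min\{\sqrt r,1/h\}}\norm{\V^{-1}}_2$ for every admissible block
with $d\ge c$. The failure is therefore not caused by the size or the aspect ratio of the
elements.
\end{remark}

\section{Local approximation on anisotropic triangulations}\label{sec:local}

Fix an admissible pair, with $B$ and $d\le\diam\Omega$ as in Definition~\ref{def:adm}. Let $B^t$
be the cube obtained by moving each face of $B$ outwards by $t$. Every element whose closure
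meets $B^{d/4}$ is close. For $\lambda>0$ and $\rho\subset\I$ we define
\[
S_\lambda:=\{\phi\in S^{0,0}(\T):\ \phi|_T=0\text{ for all close }T\text{ with }h_T>\lambda\},
\]
and we let $\mathcal H_\lambda(\rho)$ be the space of all $\phi\in S_\lambda$ such that, for every
close element $T_i$,
\begin{equation}\label{eq:harm}
\int_{T_i}V\phi=0\quad\text{if }i\in\rho,\qquad\qquad\phi|_{T_i}=0\quad\text{if }i\notin\rho.
\end{equation}
The inverse corresponds to $\rho=\I$. Other sets $\rho$ occur for the Cholesky factor. The aim of
this section is the following result.

\begin{proposition}\label{prop:local}
There is $c_0=c_0(\Omega)\in(0,1)$ such that for every $k\in\mathbb N$ one can find
$\lambda\in[c_0\sqrt\alpha\,d/k,\ d/128]$ with the following property. For each $\rho\subset\I$, the
estimate
\begin{equation}\label{eq:local}
\norm{\nabla\widetilde V\phi}_{L^2(B^{d/8})}\le e^{-k}\norm{\phi}_V
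\end{equation}
holds on a subspace of $\mathcal H_\lambda(\rho)$ of codimension $\lesssim\alpha^{-3/2}k^2$.
\end{proposition}

The proof is given at the end of the section. The obstacle is that the product of a cut-off
function $\chi$ and a discrete density $\phi$ is not discrete. For each $T$ we fix a shortest edge
and one of its end points $b_T$, and we define $\chi_\T\in S^{0,0}(\T)$ by
$\chi_\T|_T:=\chi(b_T)$. We have to show that $(\chi-\chi_\T)\phi$ is small in
$H^{-1/2}(\Gamma)$. By duality, this amounts to replacing the discontinuous function
$(\chi-\chi_\T)v$ with a function that has the same element means and is small in
$H^{1/2}(\Gamma)$.

\subsection{A correction operator}

\begin{lemma}\label{lem:Z}
Let $\chi:\R^3\to\R$ have Lipschitz constant $L$, and let $\lambda>0$. There is a linear operator
$Z$ on $L^2(\Gamma)$ that maps $H^1(\Gamma)$ into itself and satisfies, for every $T\in\T$:
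\begin{enumerate}
\item[(i)] $\int_TZv=\int_T(\chi-\chi_\T)v$ if $h_T\le\lambda$;
\item[(ii)] $Zv=0$ on $T$ if $\chi$ is constant on $\overline T$;
\item[(iii)] $\norm{Zv}_{L^2(T)}\le CL\lambda\norm{v}_{L^2(T)}$;
\item[(iv)] $\norm{\nabla_\Gamma Zv}_{L^2(T)}\le C\alpha^{-1}L
\big(\norm{v}_{L^2(T)}+\lambda\norm{\nabla_\Gamma v}_{L^2(T)}\big)$.
\end{enumerate}
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
{\bf Step 1} (coordinates). Let $T$ have the vertices $a$, $b=b_T$, and $b'$, where $[b,b']$ is the
chosen shortest edge, of length $w$. We parametrize $T$ by
\[
x=(1-s)a+s\big((1-t)b+tb'\big),\qquad (s,t)\in(0,1)^2.
\]
The surface element is $2|T|\,s\,ds\,dt$. Put $D_1=h_T^{-1}\partial_s$ and
$D_2=(sw)^{-1}\partial_t$. We claim that
\begin{equation}\label{eq:grad}
\max\{|D_1v|,|D_2v|\}\le|\nabla_\Gamma v|\le2\alpha^{-1}\big(|D_1v|+|D_2v|\big).
\end{equation}
The first inequality holds since $|\partial_sx|\le h_T$ and $|\partial_tx|=sw$. For the second, let
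$H$ be the height of $T$ over $[b,b']$. The largest angle is enclosed by $[b,b']$ and an edge of
length at least $h_T/2$, so $H\ge\alpha h_T/2$. The sine of the angle between $\partial_sx$ and
$\partial_tx$ equals $H/|\partial_sx|$. Therefore
$|\nabla_\Gamma v|\le H^{-1}(|\partial_sv|+|\partial_sx|\,|D_2v|)$, and \eqref{eq:grad} follows.

{\bf Step 2} (definition). Let $[\xi]:=\max\{-L\lambda,\min\{L\lambda,\xi\}\}$ for $\xi\in\R$.
This truncation is odd and has Lipschitz constant one. For vertices $x,y$ put
$c(x,y):=[\chi(y)-\chi(x)]$, and on $T$ abbreviate
\[
c_1(t):=(1-t)c(a,b)+t\,c(a,b'),\qquad c_2:=c(b,b').
\]
Then
\begin{equation}\label{eq:c}
|c_1|\le L\min\{h_T,\lambda\},\qquad|c_1'|\le Lw,\qquad|c_2|\le L\min\{w,\lambda\}.
\end{equation}
The polynomial $q(s):=60s(1-s)(1-2s)$ satisfies $q(1-s)=-q(s)$ and $\int_0^1sq(s)\,ds=-1$. With
the moments
\[
v_1(t):=\int_0^1s(1-s)v(s,t)\,ds,\qquad v_2(s):=\int_0^1t(1-t)v(s,t)\,dt
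\]
and the piecewise affine nodal interpolant $I\chi$, we set $Zv:=z_0+z_1+z_2+z_3$ on $T$, where
\begin{align*}
z_0&=[\chi-I\chi]\,v,& z_1&=c_1(t)\,q(s)\,v_1(t),\\
z_2&=c_2\,s\,q(t)\,v_2(s),& z_3&=\beta\,s(1-s)\,t(1-t).
\end{align*}
The number $\beta$ is determined by $\int_T(z_2+z_3)=c_2\int_Ttv$. It depends linearly on $v$, and
$|\beta|\,|T|^{1/2}\le C|c_2|\norm{v}_{L^2(T)}$. Property (ii) is evident.

{\bf Step 3} (means). If $h_T\le\lambda$, none of the truncations is active on $T$. Then
$I\chi-\chi(b)=-(1-s)c_1(t)+tc_2$, and
\[
\int_Tz_1=-2|T|\int_0^1c_1(t)v_1(t)\,dt=-\int_T(1-s)\,c_1(t)\,v.
\]
Hence $\int_T(z_1+z_2+z_3)=\int_T(I\chi-\chi(b))v$. Adding $\int_Tz_0$ gives (i).

{\bf Step 4} (bounds). Write $\norm{\cdot}$ for the norm of $L^2(T)$, and let $v$ be smooth on
$\overline T$. We regard $v_1$ and $v_2$ as functions on $T$. Since
$v_1'/w=\int_0^1s^2(1-s)D_2v\,ds$, the Cauchy--Schwarz inequality gives
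\[
\norm{v_1}+\norm{v_2}\le C\norm{v},\qquad
\norm{v_1'/w}+\norm{D_1v_2}\le C\norm{\nabla_\Gamma v}.
\]
With \eqref{eq:c}, the first bound implies (iii). The derivatives are
\begin{align*}
D_1z_1&=\frac{c_1}{h_T}\,q'(s)\,v_1,&
D_2z_1&=\frac{q(s)}s\Big(\frac{c_1'}w\,v_1+c_1\frac{v_1'}w\Big),\\
D_1z_2&=c_2\,q(t)\Big(\frac{v_2}{h_T}+sD_1v_2\Big),&
D_2z_2&=\frac{c_2}w\,q'(t)\,v_2,
\end{align*}
and $|D_1z_3|,|D_2z_3|\le|\beta|/w$. By \eqref{eq:c}, each of them has norm at most
$CL(\norm v+\lambda\norm{\nabla_\Gamma v})$. The same is true of $D_1z_0$ and $D_2z_0$, because
$|D_j\chi|\le L$ and $|D_jI\chi|\le L$. Now \eqref{eq:grad} yields (iv), which extends to $H^1(T)$
by density.

{\bf Step 5} (conformity). The function $z_1$ vanishes for $s=1$, the function $z_2$ vanishes for
$t\in\{0,1\}$, and $z_3$ vanishes on $\partial T$. On each of the three edges $[x,y]$ of $T$, the
trace of $z_1+z_2+z_3$ at the point $(1-\xi)x+\xi y$ is therefore
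\[
c(x,y)\,q(\xi)\int_0^1\xi'(1-\xi')\,v\big((1-\xi')x+\xi'y\big)\,d\xi'.
\]
Reversing the edge changes the signs of both $c$ and $q$. So this expression depends only on the
edge and on the trace of $v$, and it is the same for the two adjacent triangles. Since
$[\chi-I\chi]$ is continuous, $v\in H^1(\Gamma)$ implies $Zv\in H^1(\Gamma)$.
\end{proof}

\subsection{A discrete commutator estimate}

For $0<\lambda\le\diam\Omega$ we use the norms
\[
\norm{g}_{1/2,\lambda}^2:=\norm g_{H^{1/2}(\Gamma)}^2+\lambda^{-1}\norm g_{L^2(\Gamma)}^2,\qquad
\norm{v}_{1,\lambda}^2:=\norm{\nabla v}_{L^2(\R^3)}^2+\lambda^{-2}\norm v_{L^2(\R^3)}^2.
\]
The trace theorem and the inequality
$\norm v_{L^2(\Gamma)}^2\lesssim\norm v_{L^2(\Omega)}\norm v_{H^1(\Omega)}$ give
$\norm{v|_\Gamma}_{1/2,\lambda}\lesssim\norm v_{1,\lambda}$. Conversely, every
$g\in H^{1/2}(\Gamma)$ has an extension $v$ with $\norm v_{1,\lambda}\lesssim\norm g_{1/2,\lambda}$.
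To see this, take an extension $v_0$ with $\norm{v_0}_{H^1(\R^3)}\lesssim\norm g_{H^{1/2}(\Gamma)}$
and multiply it by $\max\{0,1-\dist(\cdot,\Gamma)/\lambda\}$. The claim follows from the standard
estimate
\[
\norm{v_0}_{L^2(\{\dist(\cdot,\Gamma)<\lambda\})}
\lesssim\lambda^{1/2}\norm g_{L^2(\Gamma)}+\lambda\norm{v_0}_{H^1(\R^3)}.
\]

\begin{lemma}\label{lem:comm}
Let $\chi$ have compact support and Lipschitz constant $L$, and let $0<\lambda\le\diam\Omega$. Put
$\Sigma=\supp\nabla\chi$ and $U=\{x\in\R^3:\dist(x,\Sigma)<2\lambda\}$. Assume that
$\phi\in S^{0,0}(\T)$ vanishes on all $T$ with $h_T>\lambda$ and
$\overline T\cap\Sigma\ne\emptyset$. Then, for all $v\in H^1_{\rm loc}(\R^3)$,
\[
|\skp{(\chi-\chi_\T)\phi,v}|\le C\alpha^{-1/2}L\,\norm{\nabla\widetilde V\phi}_{L^2(U)}
\big(\norm v_{L^2(U)}+\lambda\norm{\nabla v}_{L^2(U)}\big),
\]
where $C$ depends only on $\Omega$.
\end{lemma}

\begin{proof}
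Let $A\ge0$ be the self-adjoint operator on $L^2(\Gamma)$ associated with the form
$\norm{\nabla_\Gamma g}^2_{L^2(\Gamma)}$. The norms
$\norm{(\lambda^{-2}+A)^{\nu/2}g}_{L^2(\Gamma)}$, $0\le\nu\le1$, form an interpolation scale. For
$\nu=1/2$ the norm is equivalent to $\norm g_{1/2,\lambda}$, uniformly in $\lambda$. By
Lemma~\ref{lem:Z}, the operator $Z$ has norm at most $CL\lambda$ for $\nu=0$ and at most
$C\alpha^{-1}L\lambda$ for $\nu=1$. Consequently,
\begin{equation}\label{eq:Zhalf}
\norm{Zg}_{1/2,\lambda}\lesssim\alpha^{-1/2}L\lambda\norm g_{1/2,\lambda}.
\end{equation}

Let $\widetilde\chi$ have Lipschitz constant $1/\lambda$, take values in $[0,1]$, equal one where
$\dist(\cdot,\Sigma)\le\lambda$, and vanish outside $U$. Then
\[
\skp{(\chi-\chi_\T)\phi,v}=\skp{\phi,\widetilde\chi Z(\widetilde\chi v)}.
\]
Indeed, if $\overline T\cap\Sigma=\emptyset$, then $\chi$ is constant on $\overline T$, and $T$
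contributes to neither side. On every other element with $\phi|_T\neq0$ we have $h_T\le\lambda$,
hence $\widetilde\chi=1$, and Lemma~\ref{lem:Z}(i) applies.

By \eqref{eq:Zhalf}, the function $Z(\widetilde\chi v)$ has an extension $z$ with
\[
\norm z_{1,\lambda}\lesssim\alpha^{-1/2}L\lambda\norm{\widetilde\chi v}_{1,\lambda}
\lesssim\alpha^{-1/2}L\big(\norm v_{L^2(U)}+\lambda\norm{\nabla v}_{L^2(U)}\big).
\]
It remains to use $\widetilde\chi z$ as the test function in \eqref{eq:weak}. It vanishes outside
$U$, and $\norm{\nabla(\widetilde\chi z)}_{L^2(\R^3)}\lesssim\norm z_{1,\lambda}$.
\end{proof}

As a first consequence, discrete densities can be cut off stably.

\begin{lemma}\label{lem:cut}
Let $\chi$ equal one on $B$, vanish outside $B^{d/16}$, take values in $[0,1]$, and have Lipschitz
constant $16/d$. If $\lambda\le d/128$ and $\phi\in S_\lambda$, then $\chi_\T\phi$ is supported in
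$B^{3d/32}$, and
\[
\norm{\chi_\T\phi}_V\lesssim\alpha^{-1/2}\norm{\nabla\widetilde V\phi}_{L^2(B^{d/8})}.
\]
\end{lemma}

\begin{proof}
An element on which $\chi_\T\phi\ne0$ has a vertex in $B^{d/16}$ and diameter at most $\lambda$.
This proves the first claim. For $v=\widetilde V(\chi_\T\phi)$, \eqref{eq:weak} and
Lemma~\ref{lem:comm} give
\begin{align*}
\norm{\chi_\T\phi}_V^2&=\skp{\phi,\chi v}-\skp{(\chi-\chi_\T)\phi,v}\\
&\lesssim\alpha^{-1/2}\norm{\nabla\widetilde V\phi}_{L^2(B^{d/8})}
\big(\norm{\nabla v}_{L^2(\R^3)}+d^{-1}\norm v_{L^2(B^{d/8})}\big).
\end{align*}
Since $\diam B^{d/8}\lesssim d$, the inequalities of H\"older and Sobolev yield
$d^{-1}\norm v_{L^2(B^{d/8})}\lesssim\norm v_{L^6(\R^3)}\lesssim\norm{\nabla v}_{L^2(\R^3)}$. By
\eqref{eq:energy}, the last norm equals $\norm{\chi_\T\phi}_V$.
\end{proof}

\subsection{Iteration over concentric boxes}

We shall pass through $k$ boxes, and each step will contract the energy on a subspace of
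codimension $\mathcal O(k^2)$. Intersecting these subspaces would cost another factor $k$. The
following form of the determinant argument in \cite{CM97,Kle10} avoids this loss.

\begin{lemma}\label{lem:det}
Let $0\le Q_0\le\dots\le Q_k$ be quadratic forms on a finite dimensional space, and let
$n\in\mathbb N$. Suppose that, for each $j=1,\dots,k$, the inequality $Q_{j-1}\le e^{-4}Q_j$ holds on
a subspace of codimension at most $n$. Then $Q_0\le e^{-2k}Q_k$ on a subspace of codimension less
than $2n$.
\end{lemma}

\begin{proof}
Otherwise $Q_0-e^{-2k}Q_k$ is positive definite on a space $Y$ of dimension $2n$. All $Q_j$ are then
positive definite on $Y$. In a fixed basis of $Y$, their Gram determinants satisfy
$\det Q_0>e^{-4nk}\det Q_k$. On the other hand, the eigenvalues of $Q_{j-1}$ relative to $Q_j$ on $Y$
are at most one, and at least $n$ of them are at most $e^{-4}$. Thus
$\det Q_{j-1}\le e^{-4n}\det Q_j$ for each $j$, which is a contradiction.
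\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $m\ge8$ be an integer to be fixed below, and put $\lambda=d/(16km)$. Choose
$t_0\in[d/8,d/8+\lambda]$ such that the side length of $B^{t_0}$ is a multiple of $\lambda$. The boxes
$B_j:=B^{t_0+jm\lambda}$, $j=0,\dots,k$, lie between $B^{d/8}$ and $B^{d/4}$. Each shell
$U_j:=B_j\setminus B_{j-1}$ is tiled by cubes of side $\lambda$, and their number is at most
\[
n\lesssim d^2\,m\lambda/\lambda^3\simeq m^3k^2.
\]
For $\phi\in\mathcal H_\lambda(\rho)$ put $u=\widetilde V\phi$ and
$Q_j(\phi)=\norm{\nabla u}^2_{L^2(B_j)}$.

Fix $j\ge1$. Let $\chi$ take values in $[0,1]$, equal one on $B_{j-1}$ enlarged by $2\lambda$, vanish
outside $B_j$ shrunk by $2\lambda$, and have Lipschitz constant $L\le2/(m\lambda)$. The function
$\chi_\T$ vanishes on all elements that are not close. By \eqref{eq:harm}, we have
$\int_T\phi u=0$ on each close element. Hence $\skp{\chi_\T\phi,u}=0$, and \eqref{eq:weak} with
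$v=\chi u$ becomes
\[
\int_{\R^3}\chi|\nabla u|^2\,dx=\skp{(\chi-\chi_\T)\phi,u}-\int_{\R^3}u\,\nabla\chi\cdot\nabla u\,dx.
\]
Lemma~\ref{lem:comm} now gives the Caccioppoli inequality
\[
Q_{j-1}(\phi)\le\frac{C}{\sqrt\alpha\,m\lambda}\norm{\nabla u}_{L^2(U_j)}
\big(\norm u_{L^2(U_j)}+\lambda\norm{\nabla u}_{L^2(U_j)}\big).
\]
Require that $u$ have mean zero on each of the cubes tiling $U_j$. These are at most $n$ linear
conditions on $\phi$, and by the Poincar\'e inequality they imply
$\norm u_{L^2(U_j)}\le\lambda\norm{\nabla u}_{L^2(U_j)}$. Under these conditions,
\[
Q_{j-1}(\phi)\le C_1\alpha^{-1/2}m^{-1}Q_j(\phi),\qquad C_1=C_1(\Omega).
\]
We take $m=\lceil C_2\alpha^{-1/2}\rceil$ with $C_2=\max\{8,e^4C_1\}$. Then $\lambda$ lies in the
stated interval for $c_0=1/(32C_2)$. Since $Q_k(\phi)\le\norm\phi_V^2$, Lemma~\ref{lem:det} yields
\eqref{eq:local} on a subspace of codimension less than $2n\lesssim\alpha^{-3/2}k^2$.
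\end{proof}

\section{The inverse: proofs of Theorems~\ref{th:block} and \ref{th:global}}\label{sec:inverse}

\begin{proof}[Proof of Theorem~\ref{th:block}]
Since $\V$ is symmetric, we may assume $B=B_\tau$. Let $\lambda$ be given by
Proposition~\ref{prop:local}. For $\mathbf f\in\R^N$ supported in $\sigma$, let $\phi$ be the density
with coefficient vector $\mathbf x=\V^{-1}\mathbf f$. No element of $\sigma$ is close, so
$\int_{T_i}V\phi=\mathbf f_i=0$ for all close $T_i$. At most $n_k$ linear conditions on $\mathbf f$
ensure that $\phi\in S_\lambda$, and then $\phi\in\mathcal H_\lambda(\I)$. At most
$C\alpha^{-3/2}k^2$ further conditions ensure \eqref{eq:local}.

With $\chi$ from Lemma~\ref{lem:cut}, the coefficient vector of $\chi_\T\phi$ agrees with
$\mathbf x$ on $\tau$. Therefore
\[
\norm{\mathbf x|_\tau}_2\le\norm{\V^{-1}}_2^{1/2}\norm{\chi_\T\phi}_V
\lesssim\alpha^{-1/2}e^{-k}\norm{\V^{-1}}_2^{1/2}\norm\phi_V.
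\]
Finally, $\norm\phi_V^2=\mathbf f^T\V^{-1}\mathbf f\le\norm{\V^{-1}}_2\norm{\mathbf f}_2^2$. The
theorem follows from the minimax characterization of singular values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
Consider a far field block and $k\in\mathbb N$, and put $\lambda_k=c_0\sqrt\alpha\,d/k\le d$. Let $T$
be close and not thin, with $h_T>\lambda_k$. Shrink $T$ by the factor $\lambda_k/h_T$ about its point
nearest to $B$. The result is a subset of $\overline T$ of area at least $\lambda_k^2/\gamma$, and it
lies within distance $2d$ of $B$. This part of $\Gamma$ has area $\lesssim d^2$. Hence
\begin{equation}\label{eq:count}
\#\{T:\ T\text{ is close, not thin, and }h_T>\lambda_k\}\lesssim\gamma\,\alpha^{-1}k^2.
\end{equation}
If $k\le c_0\sqrt{\alpha_0}\,D$, no thin element is counted in $n_k$. So, for $b$ small enough,
Theorem~\ref{th:block} applies with rank $r$ and $k=\lfloor b\min\{\sqrt r,D\}\rfloor$. Each far field
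block thus has a rank-$r$ approximation with error at most $Ce^{-k}\norm{\V^{-1}}_2$. For $k=0$ this
is trivially true.

Let $\W_{\mathcal H}$ consist of these approximations and of the exact near field. The clusters of one
level are disjoint. By the Cauchy--Schwarz inequality, the errors on one level therefore form a matrix
whose norm is at most $C_{\rm sp}$ times the largest block error. Summation over the levels gives
\eqref{eq:global}.
\end{proof}

\section{The Cholesky factor: proof of Theorem~\ref{th:chol}}\label{sec:cholesky}

As in \cite{Beb07,FMP16}, we express the blocks of $\Ch$ through Schur complements. We may assume that
$\sigma$ precedes $\tau$, since the block vanishes otherwise. Let $\rho=\{i:i<\min\sigma\}$. For
$\phi\in S^{0,0}(\T)$, let $\widetilde\phi$ be $\phi$ minus its $V$-orthogonal projection onto
$\operatorname{span}\{1_{T_i}:i\in\rho\}$. The matrix of the form $\skp{V\widetilde\phi,\widetilde\psi}$
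is
\[
\V-\V|_{\I\times\rho}(\V|_{\rho\times\rho})^{-1}\V|_{\rho\times\I}
=\Ch|_{\I\times(\I\setminus\rho)}\big(\Ch|_{\I\times(\I\setminus\rho)}\big)^T.
\]
Let $\phi$ and $\psi$ have the coefficient vectors $\mathbf x\in\R^\tau$ and $\mathbf y\in\R^\sigma$,
and put $\mathbf z=(\Ch|_{\sigma\times\sigma})^T\mathbf y$. As $\Ch$ is lower triangular,
\begin{equation}\label{eq:schur}
\skp{V\widetilde\phi,\widetilde\psi}=\mathbf x^T\Ch|_{\tau\times\sigma}\,\mathbf z,\qquad
\norm{\widetilde\psi}_V=\norm{\mathbf z}_2,\qquad
\norm{\widetilde\phi}_V\le\norm\Ch_2\norm{\mathbf x}_2.
\end{equation}
We claim that
\begin{equation}\label{eq:angle}
|\skp{V\widetilde\phi,\widetilde\psi}|\lesssim\alpha^{-1/2}e^{-k}
\norm{\widetilde\phi}_V\norm{\widetilde\psi}_V
\end{equation}
for $\mathbf x$ and $\mathbf y$ in subspaces whose codimensions add up to at most
$C\alpha^{-3/2}k^2+2n_k$.

The proof of this claim uses only that $\rho$ is disjoint from $\tau\cup\sigma$. It is thus symmetric
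in the two clusters, and we write it for $B=B_\tau$. Take $\lambda$ from
Proposition~\ref{prop:local}. At most $n_k$ conditions on each of $\mathbf x$ and $\mathbf y$ give
$\widetilde\phi,\widetilde\psi\in S_\lambda$. Then $\widetilde\psi\in\mathcal H_\lambda(\rho)$. After at
most $C\alpha^{-3/2}k^2$ further conditions on $\mathbf y$, the potential
$u=\widetilde V\widetilde\psi$ has mean zero on $B^{d/8}$ and satisfies
$\norm{\nabla u}_{L^2(B^{d/8})}\le e^{-k}\norm{\widetilde\psi}_V$.

Let $\chi$ be as in Lemma~\ref{lem:cut}. The density $(1-\chi_\T)\widetilde\phi$ is supported on the
elements of $\rho$, so it is orthogonal to $u$. Let $\widehat\chi$ equal one on $B^{3d/32}$, vanish
outside $B^{d/8}$, and have Lipschitz constant $32/d$. By \eqref{eq:weak}, Lemma~\ref{lem:cut}, and the
Poincar\'e inequality,
\[
|\skp{\widetilde\phi,u}|=|\skp{\chi_\T\widetilde\phi,\widehat\chi u}|
\le\norm{\chi_\T\widetilde\phi}_V\norm{\nabla(\widehat\chi u)}_{L^2(\R^3)}
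\lesssim\alpha^{-1/2}\norm{\widetilde\phi}_V\norm{\nabla u}_{L^2(B^{d/8})}.
\]
This proves \eqref{eq:angle}.

A matrix differs from its compression to subspaces of codimensions $r_1$ and $r_2$ by a matrix of rank
at most $r_1+r_2$. Since $\mathbf y\mapsto\mathbf z$ is bijective, \eqref{eq:schur} and
\eqref{eq:angle} give the block estimate. The global estimate follows as in the proof of
Theorem~\ref{th:global}. \qed

\section{Large angles: proof of Theorem~\ref{th:example}}\label{sec:example}

We construct a large space of vectors on which the quadratic form of $\V^{-1}$ is small, but becomes
large after multiplication by a fixed smooth function. Such a multiplication hardly changes the part of
$\V^{-1}$ near the diagonal, so the far field has to account for the difference.

\subsection{The mesh}

Let $\zeta$ be a large constant, to be fixed later, and let $h\le\zeta^{-2}$. We set
\[
\delta=h^p,\qquad\epsilon=(\zeta h)^4,\qquad\omega=\frac{2\pi}h,\qquad
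\mu=\frac{2\pi\epsilon}\delta,\qquad M=\frac{h^8}\delta.
\]
The numbers $M$ and $1/(M\delta)$ are integers, and
\begin{equation}\label{eq:param}
\epsilon\le h^2,\qquad\epsilon\le(\zeta h)^2/\zeta,\qquad\delta M\le\epsilon h,\qquad
1/h\le M\le h^4\mu.
\end{equation}
Until $\zeta$ is fixed, all implied constants are independent of $\zeta$, $h$, and $p$.

On each of the four vertical faces of the cube we use coordinates $(x,y)\in[0,1]^2$, with $y$ vertical.
On the line $y=j\delta$ we place nodes at $x=0$, at $x=1$, and at those points
\[
x=(i+j\epsilon)h,\qquad i\in\mathbb Z,\quad i+j\text{ even},
\]
that lie in $[h,1-h]$. Consecutive nodes on a line are between $h$ and $3h$ apart. The row between two
lines is triangulated from left to right. We start with its left vertical edge and repeatedly advance
the end point whose successor has the smaller abscissa, breaking ties arbitrarily. On the top and bottom
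faces we take shape regular meshes of width $\simeq h$ that match the boundary nodes.

This triangulation is conforming, and $N\simeq1/(h\delta)$. All elements have diameter $\simeq h$, area
$\gtrsim h\delta$, and heights $\gtrsim\delta$. Fix one vertical face, and let $J$ be the set of its
elements contained in $\{1/8\le x\le7/8\}$. There the nodes of adjacent lines interlace. Each $T\in J$
therefore has area $h\delta$ and the vertices
\[
z_T-(h,0),\qquad z_T+(h,0),\qquad z_T+s_T\mathbf e,
\]
where $\mathbf e=(\epsilon h,\delta)$, $s_T=\pm1$, and $z_T=(x_T,y_T)=((i+j\epsilon)h,j\delta)$ for some
integers $i,j$. In particular, $\alpha\simeq\delta/h$. For $\epsilon=0$ this is the pattern of
\cite{BA76}. The effect of the shear is that
\begin{equation}\label{eq:alias}
e^{\ii\omega x}=e^{\ii\mu y}\qquad\text{at the points }z_T\text{ and }z_T\pm(h,0).
\end{equation}

We also need the bound
\begin{equation}\label{eq:Lambda}
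\norm{\V^{-1}}_2\lesssim\Lambda:=h^{-1}\delta^{-2}.
\end{equation}
Given $\phi\in S^{0,0}(\T)$ with coefficient vector $\mathbf x$, let $v$ be the product of $\phi$ and the
cubic element bubbles. Then $\skp{\phi,v}\simeq\norm\phi_{L^2(\Gamma)}^2$ and
$\norm v_{H^{1/2}(\Gamma)}^2\lesssim\norm v_{L^2(\Gamma)}\norm v_{H^1(\Gamma)}
\lesssim\delta^{-1}\norm\phi_{L^2(\Gamma)}^2$. Hence
$\norm\phi_V^2\gtrsim\delta\norm\phi_{L^2(\Gamma)}^2\gtrsim\Lambda^{-1}\norm{\mathbf x}_2^2$, which is
\eqref{eq:Lambda}.

\subsection{Test vectors}

We use complex scalars, which does not affect singular values, and write
$\norm{\mathbf f}_*^2:=\mathbf f^*\V^{-1}\mathbf f$. Fix a real function
$0\ne g\in C_0^\infty(1/4,3/4)$. For $\xi\in\mathbb C^M$ put
\[
a(x,y):=g(x)\sum_{l=1}^M\xi_l\,g(My-l+1),\qquad|\xi|_M^2:=\frac1M\sum_{l=1}^M|\xi_l|^2.
\]
Define the vector $\mathbf a$ and the diagonal matrix $\mathbf D$ by
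\[
\mathbf a_T:=s_T\,a(z_T)\,e^{\ii\mu y_T},\qquad\mathbf D_{TT}:=e^{\ii\zeta x_T},\qquad T\in J.
\]
Vectors on $J$ and functions on the face are extended by zero. Each strip $(l-1)/M\le y\le l/M$ is a
union of rows of the mesh. In pointwise estimates, $O(\kappa)$ denotes a quantity bounded by
$C\kappa|\xi_l|$ on the $l$-th strip. The oscillation of $a$ on an element is $O(h)$. For $\zeta$ large,
and hence $h$ small, it follows that
\begin{equation}\label{eq:anorm}
h\delta\norm{\mathbf a}_2^2\simeq\norm a_{L^2(\Gamma)}^2\simeq|\xi|_M^2.
\end{equation}
So the vectors $\mathbf a$ form a space of dimension $M$. Moreover, a vector on $J$ with entries
$O(\kappa)$ has norm $\lesssim\kappa\norm{\mathbf a}_2$.

\begin{lemma}\label{lem:small}
We have $\norm{\mathbf a}_*^2\lesssim\zeta^{-4}\Lambda\norm{\mathbf a}_2^2$.
\end{lemma}

\begin{proof}
Let $F=a\,(e^{\ii\omega x}-e^{\ii\mu y})$ and $u=-\omega^{-2}\partial_x^2F=u_1+u_2$, where
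\[
u_1=\big(a-2\ii\omega^{-1}\partial_xa-\omega^{-2}\partial_x^2a\big)e^{\ii\omega x},\qquad
u_2=\omega^{-2}\,\partial_x^2a\,e^{\ii\mu y}.
\]
The inequality $\norm v_{H^{1/2}}^2\lesssim\norm v_{L^2}\norm v_{H^1}$, applied to $u_1$ and $u_2$
separately, and \eqref{eq:param} give
\begin{equation}\label{eq:unorm}
\norm u_{H^{1/2}(\Gamma)}^2\lesssim(\omega+M+h^4\mu)\,|\xi|_M^2
\lesssim\zeta^{-4}\epsilon^2\delta^{-1}|\xi|_M^2.
\end{equation}

The mean of $u$ over $T\in J$ is
\[
\frac1{|T|}\int_Tu=\int_{-1}^1\int_0^{1-|t|}u\big(z_T+(th,0)+s_Tt'\mathbf e\big)\,dt'\,dt.
\]
The derivative $\partial_{\mathbf e}=\epsilon h\partial_x+\delta\partial_y$ multiplies both exponentials
by $2\pi\ii\epsilon$. Each application of it to $a$ or to a derivative of $a$ contributes a factor of
order $\epsilon h+\delta M\lesssim\epsilon h$. Thus
\[
\partial_{\mathbf e}u=2\pi\ii\epsilon\,a\,e^{\ii\omega x}+O(\epsilon h),\qquad
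\partial_{\mathbf e}^2u=O(\epsilon^2).
\]
We expand the integrand in $t'$. The term of order zero is $\int_{-1}^1(1-|t|)\,u(z_T+(th,0))\,dt$. It is
a multiple of $F(z_T+(h,0))-2F(z_T)+F(z_T-(h,0))$ and vanishes by \eqref{eq:alias}. Since
$\int_{-1}^1\frac12(1-|t|)^2e^{2\pi\ii t}\,dt=1/(2\pi^2)$, the term of order one and the remainder give
\[
\frac1{|T|}\int_Tu=\frac{\ii\epsilon}\pi\,s_T\,a(z_T)\,e^{\ii\omega x_T}+O(\epsilon h)
=\frac{\ii\epsilon}\pi\big(\mathbf a_T+O(h)\big).
\]

The vector $\mathbf f=(\int_Tu)_{T\in\T}$ is supported in $J$. The number $\norm{\mathbf f}_*$ is the
norm of $u$ as a functional on $(S^{0,0}(\T),\norm\cdot_V)$, so
$\norm{\mathbf f}_*\lesssim\norm u_{H^{1/2}(\Gamma)}$. From \eqref{eq:Lambda}, \eqref{eq:anorm}, and
\eqref{eq:unorm} we obtain
\[
\norm{\mathbf a}_*^2\lesssim(\epsilon h\delta)^{-2}\norm{\mathbf f}_*^2+h^2\Lambda\norm{\mathbf a}_2^2
\lesssim(\zeta^{-4}+h^2)\Lambda\norm{\mathbf a}_2^2,
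\]
and $h^2\le\zeta^{-4}$.
\end{proof}

The next lemma exploits the effect described in \cite{BA76}: on flat triangles, the nodal interpolant of
a function that is curved in $x$ has a large derivative in $y$.

\begin{lemma}\label{lem:large}
If $\zeta$ is large enough, then $\norm{\mathbf{Da}}_*^2\gtrsim\Lambda\norm{\mathbf a}_2^2$.
\end{lemma}

\begin{proof}
Let $\psi=a\,e^{\ii\zeta x}e^{\ii\mu y}$, and let $I\psi$ be its piecewise affine nodal interpolant. We
have $\partial_x^j\psi=O(\zeta^j)$ for $j\le4$, $\delta\partial_y\psi=O(\epsilon)$, and
$\partial_{\mathbf e}\psi=O(\epsilon)$. On $T\in J$,
\begin{align*}
s_T\,\partial_{\mathbf e}I\psi
&=\psi(z_T+s_T\mathbf e)-\tfrac12\psi(z_T+(h,0))-\tfrac12\psi(z_T-(h,0))\\
&=-\tfrac12h^2\partial_x^2\psi(z_T)+O(\epsilon).
\end{align*}
Further, $\partial_x^2\psi=-\zeta^2\psi+O(\zeta)$, and $\partial_xI\psi=O(\zeta)$ because $T$ has a
horizontal edge. By \eqref{eq:param}, the piecewise constant function
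\[
\phi:=2\delta(\zeta h)^{-2}\,\partial_yI\psi
\]
therefore has the values $\mathbf x_T=s_T\psi(z_T)+O(1/\zeta)=(\mathbf{Da})_T+O(1/\zeta)$ on $J$, and it
vanishes elsewhere. For large $\zeta$ this gives
\begin{equation}\label{eq:pair}
\tfrac12\norm{\mathbf a}_2^2\le|\mathbf x^*\mathbf{Da}|\le\norm\phi_V\norm{\mathbf{Da}}_*.
\end{equation}

If $v\in H^1(\Gamma)$ vanishes outside the face, then
$\norm{\partial_yv}_{H^{-1}(\Gamma)}\lesssim\norm v_{L^2(\Gamma)}$. Interpolation yields
\[
\norm{\partial_yv}_V^2\lesssim\norm v_{L^2(\Gamma)}\norm{\partial_yv}_{L^2(\Gamma)}.
\]
We use this for $v=\psi$ and for $v=I\psi-\psi$. In the first case, the right-hand side is
$\lesssim\epsilon\delta^{-1}|\xi|_M^2$. For the second, note that $\psi$ differs on $T$ from the affine
function $\psi(z_T)+(x-x_T)\partial_x\psi(z_T)$ by $O((\zeta h)^2)$. Thus $I\psi-\psi=O((\zeta h)^2)$,
while $\partial_y(I\psi-\psi)=O((\zeta h)^2/\delta)$ by the above. Since $\epsilon=(\zeta h)^4$, we get
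the same bound as in the first case. With \eqref{eq:anorm}, it follows that
\[
\norm\phi_V^2\lesssim\delta\,|\xi|_M^2\simeq\Lambda^{-1}\norm{\mathbf a}_2^2.
\]
Inserting this into \eqref{eq:pair} completes the proof.
\end{proof}

\subsection{Conclusion of the proof}

Let $\W=\V^{-1}|_{J\times J}$. By the two lemmas, we can fix $\zeta$ and $c_*>0$, independently of $h$ and
$p$, such that
\begin{equation}\label{eq:gap}
\mathbf a^*(\mathbf D^*\W\mathbf D-\W)\mathbf a\ge2c_*\Lambda\norm{\mathbf a}_2^2
\end{equation}
on a space of dimension $M$.

For $\vartheta>0$ let $J_\nu=\{T\in J:\nu\vartheta\le x_T<(\nu+1)\vartheta\}$, and let $\mathbf D_0$ be
diagonal with the entry $e^{\ii\zeta\nu\vartheta}$ on $J_\nu$. Replacing $\mathbf D$ by $\mathbf D_0$ changes
the matrix in \eqref{eq:gap} by at most $2\zeta\vartheta\norm\W_2$ in norm. The blocks of
$\mathbf D_0^*\W\mathbf D_0-\W$ are
\[
\big(e^{\ii\zeta\vartheta(\nu'-\nu)}-1\big)\,\W|_{J_\nu\times J_{\nu'}}.
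\]
Those with $|\nu-\nu'|\le1$ form a matrix of norm at most $2\zeta\vartheta\norm\W_2$. Let $\mathbf F$ consist
of the other blocks. By \eqref{eq:Lambda}, we can fix $\vartheta$, independently of $h$ and $p$, such that
$4\zeta\vartheta\norm\W_2\le c_*\Lambda$. Then \eqref{eq:gap} implies
\[
\sv_M(\mathbf F)\ge c_*\Lambda.
\]

Choose $\vartheta'\le\vartheta/2$ with $\vartheta/\vartheta'\in\mathbb N$ and
$4\sqrt3\,\vartheta'\le\eta\vartheta$. Split each $J_\nu$ into clusters according to the position of $z_T$ in
a grid of squares of side $\vartheta'$. For $h\le\vartheta'/4$, the cube of side $2\vartheta'$ with the same
center as a square is a bounding box of its cluster. Two clusters from $J_\nu$ and $J_{\nu'}$ with
$|\nu-\nu'|\ge2$ have $d\ge\vartheta/2$ and form an $\eta$-admissible pair. So $\mathbf F$ is a sum of $K$
admissible blocks of $\V^{-1}$, each multiplied by a number of modulus at most $2$, where $K$ is bounded in
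terms of $\eta$.

For $r=\lceil M/K\rceil$ we have $K(r-1)<M$. Approximating each of the $K$ blocks by a matrix of rank $r-1$
shows that
\[
c_*\Lambda\le\sv_M(\mathbf F)\le2K\max_{(\tau,\sigma)}\sv_r\big(\V^{-1}|_{\tau\times\sigma}\big),
\]
where the maximum is taken over these blocks. Since $\Lambda\gtrsim\norm{\V^{-1}}_2$ and
$M=h^{8-p}\simeq N^{1-9/(p+1)}$, Theorem~\ref{th:example} follows. \qed

\end{document}
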